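\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Pf}{Pf}

\begin{document}

\title{The Tracy--Widom Crossover of Topology Trivialization beyond Isotropic Gaussian Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Fyodorov found that the mean numbers of stationary points and minima of two isotropic Gaussian landscapes pass through the trivialization transition along curves given by the spectral edge of the Gaussian Orthogonal Ensemble. We prove that the same curves govern two classes of non-isotropic landscapes. The first consists of multi-species spherical spin glasses with a fixed number of irreducibly coupled species of comparable sizes, at least one of them self-interacting. The second consists of finite sums of stationary elliptic fields in an anisotropic parabolic well, under boundedness and irreducibility conditions. It includes the elastic manifold on a fixed lattice. We find the limit of the mean number of minima throughout the critical window; it equals two at the threshold. On the trivial side of the window we find the limiting mean number of stationary points of every index. Earlier asymptotics for these means were at exponential order.
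\end{abstract}

\section{Introduction}

A random landscape in dimension $N\gg1$ can lose almost all its stationary points when a control parameter crosses a threshold. Fyodorov \cite{F15} analysed this \emph{topology trivialization} for an isotropic Gaussian field on a sphere, and for a stationary isotropic field in a round parabolic well. In both cases the mean counts are exactly expressible through eigenvalues of the Gaussian Orthogonal Ensemble (GOE).

To describe the outcome, let $\zeta_0>\zeta_1>\cdots$ be the limiting GOE edge process. Its mean density is denoted $\rho_{edge}$, and $\zeta_0$ has the Tracy--Widom law \cite{TW}. Put
\begin{equation}\label{M}
M_j(\delta)=2e^{-\delta^3/3}\,\E e^{\delta\zeta_j},\qquad
M(\delta)=\sum_{j\ge0}M_j(\delta)=2e^{-\delta^3/3}\!\int e^{\delta\zeta}\rho_{edge}(\zeta)\,d\zeta .
\end{equation}
The parameter $\delta$ measures the distance to the threshold on the scale $N^{-1/3}$. In both models the mean number of minima tends to $M_0(\delta)$. For $\delta>0$ the mean number of all stationary points tends to $2M(\delta)$ on the sphere and to $M(\delta)$ in the well. One has $M(+\infty)=1$ and $M(0+)=M_0(-\infty)=\infty$ \cite[Secs.~2.3.2, 3]{F15}. We set $M_j(+\infty)=1_{j=0}$, and $M_j=0$ for $j<0$.

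The agreement of the two examples was taken in \cite{F15} as a sign of universality. Our purpose is to prove this universality for landscapes to which the exact GOE formulae do not apply.

Let $V$ be a centred Gaussian field on the product of unit spheres $\mathbb S^{n_1}\times\dots\times\mathbb S^{n_r}$, of dimension $N=\sum n_a$, with
\[
\E V(x)V(x')=\xi(x_1\cdot x_1',\dots,x_r\cdot x_r').
\]
Here $\xi$ is a power series with nonnegative coefficients, convergent near $(1,\dots,1)$, and it may depend on $N$. Its linear terms describe random magnetic fields. Write $\xi_a$, $\xi_{ab}$ for its derivatives at $(1,\dots,1)$, assume $\xi_a>0$, and put
\[
K_{ab}=\xi_{ab}/\sqrt{\xi_a\xi_b},\qquad \lambda_a=n_a/N .
\]
Let $\rho$ be the Perron eigenvalue of $K$ and $y$ its positive unit eigenvector. Our standing assumption is:
\begin{itemize}
\item[(A)] $r$ is fixed, $K$ converges to an irreducible matrix with at least one positive diagonal entry, and $w=\lim \frac12N^{1/3}(1-\rho)$ exists in $[-\infty,\infty]$.
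\end{itemize}
For $\Delta\in\{\pm1\}^r$ define
\[
k_\Delta=\sum_{a:\Delta_a=-1}n_a,\qquad
\kappa_\Delta=\lim\sum_a\frac{\Delta_ay_a^3}{\sqrt{\lambda_a}},\qquad
\delta_\Delta=\frac{w}{|\kappa_\Delta|^{2/3}} .
\]
If $\kappa_\Delta=0$ and $w>0$, we read $\delta_\Delta=+\infty$ and $\sgn\kappa_\Delta=1$. The pattern $(1,\dots,1)$ is written $+$. Let $\cN_k$ count the stationary points of index $k$, and let $\cN_s=\sum_k\cN_k$.

\begin{theorem}\label{T1}
Assume {\rm(A)} and that each $\lambda_a$ has a positive limit.
\begin{itemize}
\item[(i)] If $0<w\le\infty$, then
\[
\sum_k\Big|\E\cN_k-\sum_\Delta M_{(k-k_\Delta)\sgn\kappa_\Delta}(\delta_\Delta)\Big|\to0,
\qquad \E\cN_s\to\sum_\Delta M(\delta_\Delta).
\]
If $w\le0$, then $\E\cN_s\to\infty$.
\item[(ii)] For every $w\in[-\infty,\infty]$, the mean number of minima satisfies $\E\cN_0\to M_0(\delta_+)$.
\end{itemize}
\end{theorem}

The case $r=1$ is the crossover of \cite{F15}. For $r>1$ the stationary points form $2^r$ families, each following the same curve at its own speed.

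At $w=\infty$ we get $\E\cN_s\to2^r$. The Morse inequalities give $\cN_s\ge2^r$, so there are exactly $2^r$ stationary points with probability tending to one as soon as $1-\rho\gg N^{-1/3}$. At $w=0$ we get $\E\cN_0\to2$. For example, a fixed quadratic form $\xi$ with positive coefficients has $\rho=1$, since $\sum_b\xi_{ab}=\xi_a$. Its minima come in antipodal pairs, so it has exactly two local minima with probability tending to one.

Theorem \ref{T2} in Sec.~4 is the corresponding result for confined landscapes.

Some remarks on earlier work are in order. The link between stationary points and the GOE goes back to \cite{F04} and was developed in \cite{ABC}. The function $M_0$ first appeared in \cite{FN}, and for the two-spin sphere in \cite{FLD14}. Saddles of given index in the round well were studied in \cite{GK}. Strictly inside the trivial phase, see \cite{BCNS} for one sphere in a deterministic field and \cite{XZ} for locally isotropic fields.

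For products of spheres the closest work is that of Huang and Sellke \cite{HS}. For fixed nondegenerate mixtures they proved that $\E\cN_s=e^{o(N)}$ exactly when $\lim\rho\le1$. They also proved that $\cN_s=2^r$ with high probability when $\lim\rho<1$. For the elastic manifold and for anisotropic wells, Ben Arous, Bourgade and McKenna \cite{BBM} found the exponential growth rates of the means and their critical exponents, confirming predictions of \cite{FLD20}. These works locate the thresholds that appear here. To our knowledge, the limits of the means themselves in the critical window were not known for these models.

The proof borrows several ideas. Lemma \ref{Lcomp} is a Gaussian form of the rank-one convexity of the functions $F_k$ below, which were studied by \v Sver\'ak \cite{Sv}. The Appendix adapts the orthogonal--symplectic duality for characteristic polynomials \cite{BH}. Splitting off an invariant Gaussian component is a familiar device in random matrix universality \cite{J}. Local eigenvalue statistics are needed only for the GOE itself.

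\subsection{Kac--Rice formulae and a comparison principle}

Constants $c,C>0$ do not depend on $N$, which is always large. A quantity is \emph{negligible} if it is $O(e^{-N^c})$. We fix $\eta=N^{-2/5}$.

For a real symmetric matrix $H$, let $\ind H$ be the number of its negative eigenvalues, and let $H_u$ be its compression to $u^\perp$. The function
\[
F_k(H)=|\det H|\,1\{\ind H=k\}
\]
is continuous. A smooth Gaussian field with nondegenerate gradient is almost surely Morse, and the Kac--Rice formula \cite[Ch.~6]{AW} reads
\[
\E\cN_k=\int p_{\nabla V(x)}(0)\,\E\big[F_k(\nabla^2V(x))\,\big|\,\nabla V(x)=0\big]\,dx .
\]

\begin{lemma}\label{Lcomp}
Let $H=H(\theta)$ be a Gaussian symmetric matrix with constant mean and a covariance tensor that is $C^1$ in $\theta$. Suppose that the $\theta$-derivative of this tensor is symmetric in all four indices. If the covariance is nondegenerate, then
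\begin{equation}\label{deriv}
\frac d{d\theta}\E F_k(H)=\frac12\int_{\mathbb S^{N-1}}\partial_\theta\Var(u^THu)\,(\mu_{k-1}+\mu_k)(du),
\end{equation}
where
\[
\mu_k(du)=\tfrac12\,p_{Hu}(0)\,\E\big[(\det H_u)^2\,1\{\ind H_u=k\}\,\big|\,Hu=0\big]\,du .
\]
With or without nondegeneracy, $\E\det H$ is constant, and $\E F_k(H)$ is nondecreasing if every $\Var(u^THu)$ is nondecreasing.
\end{lemma}

\begin{proof}
Write the derivative of the covariance as $\sum_l c_le_l^{\otimes4}$, with real $c_l$ and unit vectors $e_l$. The density $p$ of $H$, taken with respect to the volume of the trace inner product, satisfies $\partial_\theta p=\frac12\sum_l c_l\,\partial^2_{e_le_l^T}p$.

On almost every line in the direction $ee^T$ the determinant is affine and nonconstant. At its zero the matrix has a single null direction $u$, the absolute slope is $|\det H_u|(u\cdot e)^2$, and the index drops by one. So $F_k$ has a convex kink of this size if $\ind H_u\in\{k-1,k\}$, and vanishes on the line otherwise. The hypersurface of matrices of corank one has unit normal $uu^T$. Projecting it along $ee^T$ therefore has Jacobian $(u\cdot e)^2$, and
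\[
\int F_k\,\partial^2_{ee^T}p=\int_{\det H=0}|\det H_u|\,(u\cdot e)^4\,1\{\ind H_u\in\{k-1,k\}\}\,p .
\]
The parametrization of the hypersurface by $(u,H_u)$ is two-to-one, with Jacobian $2^{(N-1)/2}|\det H_u|$. Integration against $2^{(N-1)/2}p$ on the subspace $\{Hu=0\}$ equals $p_{Hu}(0)\E[\,\cdot\,|Hu=0]$. Summing over $l$ gives (\ref{deriv}).

The alternating sum of (\ref{deriv}) over $k$ vanishes. In the degenerate case, add a small independent GOE matrix and let it tend to zero.
\end{proof}

\section{The mean number of stationary points on a product of spheres}

\subsection{General formalism}

We use notation that will also serve in Sec.~4. Let $B_1,\dots,B_r$ be positive semidefinite $N\times N$ matrices of bounded norm, and put $B(t)=\sum_a t_aB_a$. Our Hessians have the form
\begin{equation}\label{ens}
H=A_0+B(t)+W,\qquad \E\cN_k=Z^{-1}\E F_k(H).
\end{equation}
Here $t\in\R^r$ is centred Gaussian with covariance $\Gamma/N$. The centred Gaussian symmetric matrix $W$ is independent of $t$, with
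\begin{equation}\label{cov}
\E W_{ij}W_{kl}=\frac1N\sum_{a,b}S_{ab}\big[(B_a)_{ik}(B_b)_{jl}+(B_a)_{il}(B_b)_{jk}\big]
\end{equation}
for a symmetric matrix $S$ with nonnegative entries. Changing $S$ and $\Gamma$ by the same matrix changes the covariance of $H$ by a totally symmetric tensor, so Lemma \ref{Lcomp} applies to such changes.

On the product of spheres, differentiation of $\xi$ gives three independent objects:
\begin{itemize}
\item the gradient, with independent coordinates of variance $\xi_a$ in species $a$;
\item the tangential Euclidean Hessian, with independent entries of variance $\xi_{ab}$, doubled on the diagonal;
\item the radial derivatives, with covariance $\xi_{ab}+1_{a=b}\,\xi_a$.
\end{itemize}
The Riemannian Hessian is obtained by subtracting the radial derivatives along the diagonal. Multiply it on both sides by the matrix equal to $(N\xi_a)^{-1/4}$ on species $a$. This gives (\ref{ens}), where $B_a$ is the projection on species $a$ and
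\begin{equation}\label{sph}
A_0=0,\quad S=K,\quad \Gamma=I+K,\quad Z=\prod_a\tfrac12\,\E|g/\sqrt N|^{n_a},
\end{equation}
with $g$ standard normal. We used $|\mathbb S^n|(2\pi)^{-n/2}\E|g|^n=2$. From now on only this matrix ensemble matters, whether or not it comes from a field.

For an invertible symmetric $A$ put
\[
m_a=N^{-1}\Tr B_aA^{-1},\qquad G_{ab}=N^{-1}\Tr B_aA^{-1}B_bA^{-1}.
\]
The matrix $A_\Delta=\sum_a\Delta_a\sqrt{\lambda_a}B_a$ has index $k_\Delta$. For it, $m=m_\Delta=(\Delta_a\sqrt{\lambda_a})_a$ and $G=I$. Consequently
\begin{equation}\label{rel}
\begin{gathered}
A_0+B(\Gamma m_\Delta)=A_\Delta+B(Sm_\Delta),\qquad SG=K,\\
Gy=y+O(|1-\rho|),\qquad N^{-1}\Tr(A_\Delta^{-1}B(y))^3\to\kappa_\Delta .
\end{gathered}
\end{equation}
The next lemma shows that the weight $|\det H|$ keeps $t$ near the points $\Gamma m_\Delta$. Write $\dist(t)=\min_\Delta|t-\Gamma m_\Delta|$.

\begin{lemma}\label{Lloc}
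Suppose $1-\rho\ge cN^{-1/3}$ and $\Gamma\ge cI$. For every random variable $\phi\ge0$,
\[
Z^{-1}\E\big[|\det H|\,\phi\big]\le N^C\Big(\int\E[\phi^2\,|\,t]\,e^{-c\sqrt N\dist(t)}\,dt\Big)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\gamma$ be the density of $t$ and $P(t)=\E[(\det H)^2|t]$. By two applications of Cauchy--Schwarz it suffices to show
\begin{equation}\label{L2}
\int\gamma(t)^2P(t)\,e^{c\sqrt N\dist(t)}\,dt\le N^CZ^2 .
\end{equation}
Put $\hat t=\Gamma^{-1}t$. Since $\dist(t)\le C\max_a|\hat t_a^2-\lambda_a|$, we may replace the exponential by $\exp(N\theta(\hat t_a^2-\lambda_a))$, for a fixed $a$ and $\theta=\pm N^{-1/2}$.

Up to a factor at most $N^C$, the function $\gamma(t)^2e^{N\theta\hat t_a^2}$ is the Gaussian density with covariance $(\diag s+K)/2N$. Here $s_a=1+\theta+O(\theta^2)$, and $s_b=1$ for $b\ne a$. By Wick's rule we may compute the corresponding mean of the polynomial $P$ by writing $t=x+\tau$, with independent summands of covariances $\diag s/2N$ and $K/2N$. The vector $\tau$ is complex if $K$ is indefinite. Lemma \ref{Ldual}(i) in the Appendix evaluates this mean as
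\begin{multline*}
\E\prod_b\Big(x_b^2+\sum_{\nu=1}^5(v_b^\nu)^2\Big)^{n_b}\\
=\frac{\prod_b n_b!}{N^N}\,[z_1^{n_1}\cdots z_r^{n_r}]\ \prod_b(1-s_bz_b)^{-1/2}\,\det(I-\diag(z)K)^{-5/2}.
\end{multline*}
All factors have nonnegative Taylor coefficients, as one sees by expanding their logarithms. The $j$th coefficient of $(1-s_bz_b)^{-1/2}$ is at most $s_b^j$. The required coefficient is therefore at most
\[
s_a^{n_a}\det(I-\diag(s)^{-1}K)^{-5/2}\le N^Ce^{\theta n_a},
\]
because $|\theta|\ll1-\rho$. The last exponential cancels $e^{-N\theta\lambda_a}$. Stirling's formula gives $N^{-N}\prod_b n_b!\le N^CZ^2$, and (\ref{L2}) follows.
\end{proof}

\subsection{Relation to the GOE edge}

Let $X=W_0+t_0I$, where $W_0$ is an $N\times N$ GOE matrix with off-diagonal variance $1/N$, and $t_0$ is an independent centred Gaussian of variance $1/N$. Its covariance is totally symmetric, and $\Var(u^TXu)=3|u|^4/N$. For $\sigma\in\R^N$ with nonzero entries put $D=\diag(1/\sigma_i)$ and
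\[
\Phi_j(\sigma)=\frac{\E F_{\ind D+j}(D+X)}{|\det D|}
=\E F_{\ind D+j}\big(\sgn D+|D|^{-1/2}X|D|^{-1/2}\big),\qquad j\in\mathbb Z .
\]
The last expression extends continuously to all $\sigma\in\R^N$, since the $i$th row decouples as $\sigma_i\to0$. Clearly $\Phi_j(-\sigma)=\Phi_{-j}(\sigma)$. By Lemma \ref{Lcomp}, $\Phi_j(\theta\sigma)$ is nondecreasing in $\theta\ge0$. In particular $\Phi_0\ge1$.

Write $\av{\cdot}$ for the average over the $N$ coordinates, and
\[
\epsilon=1-\av{\sigma^2},\qquad \kappa=\av{\sigma^3}.
\]

\begin{proposition}\label{P1}
Suppose $\max_i|\sigma_i|\le C$, $\frac12N^{1/3}\epsilon\to w_*\in(0,\infty)$ and $\kappa\to\kappa_*$. With $\delta=w_*|\kappa_*|^{-2/3}\in(0,\infty]$,
\[
\sum_j|\Phi_j(\sigma)-M_{j\sgn\kappa_*}(\delta)|\to0 .
\]
\end{proposition}

We start from the isotropic case, and then deform a general $\sigma$ to it.

\subsubsection{The isotropic case}

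We recall the calculation of \cite{FN,F15}. Take $D=(1+h)I$ with $N^{1/3}h\to\delta\in(0,\infty)$. Let $2+\ell_0>2+\ell_1>\cdots$ be the eigenvalues of a GOE matrix of size $N+1$ with off-diagonal variance $1/N$. By the joint eigenvalue law, the density of $2+\ell_j$ at $x$ is
\[
c_Ne^{-Nx^2/4}\,\E F_j(x-W_0),\qquad
c_N=\frac{(N/2)^{(N+1)/2}}{\sqrt2\,\Gamma(\frac{N+1}2)}\sim\frac12\sqrt{\frac N{2\pi}}\,e^{N/2}.
\]
Integration over $t_0$ gives, uniformly in $j$,
\[
\Phi_j=(2+o(1))\,e^{N(h-h^2/2-\log(1+h))}\,\E e^{Nh\ell_j-N\ell_j^2/4}.
\]
Two classical facts apply. First, $N^{2/3}\ell_j\to\zeta_j$ in law. Second, for every $a>0$,
\[
\E\sum_je^{aN^{2/3}\ell_j}\to\E\sum_je^{a\zeta_j}<\infty .
\]
For the latter see \cite[Theorem 2 and Lemma 9]{So}, supplemented by the Gaussian tail bound for the norm. It supplies uniform integrability and an upper bound for the sum over $j$. Thus $\Phi_j\to M_j(\delta)$ and $\sum_j\Phi_j\to M(\delta)$.

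\subsubsection{The null vector of a degenerate Hessian}

Let $\sigma$ depend on $\theta$, denote derivatives by dots, and put $R=\diag(\dot\sigma_i/\sigma_i)$. By congruence, varying $D$ is the same as keeping it fixed and replacing $X$ by $TXT$, where $T^2=\diag(\sigma_i(\theta)/\sigma_i(\theta_0))$. Lemma \ref{Lcomp} gives
\begin{equation}\label{flow}
\dot\Phi_j=\frac{3}{N|\det D|}\int u^TRu\,(\mu_{\ind D+j-1}+\mu_{\ind D+j})(du),
\end{equation}
with the measures belonging to $H=D+X$. We shall control the sign of $u^TRu$ under $\mu=\sum_k\mu_k/|\det D|$.

For a unit vector $u$, the vector $W_0u$ is independent of $(W_0)_u$. It has the law of $t_1u+N^{-1/2}\mathbf g$, where $t_1$ is an independent copy of $t_0$ and $\mathbf g$ is a standard Gaussian vector. Put $x=t_0+t_1$. Then $t_0=x/2+\tau$, where $\tau$ is independent of $x$ and has variance $1/2N$. This is the variance required in Lemma \ref{Ldual}(i). Hence $\mu$ is the $u$-marginal of
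\begin{multline}\label{exact}
\mu(dx,du)=\frac{(N/4\pi)^{1/2}(N/2\pi)^{N/2}}{2|\det D|}\,
e^{-Nx^2/4-N|(D+x)u|^2/2}\\
\times\E_v\big|\det(D_u+\tfrac x2+iv)\big|^2\,dx\,du,
\end{multline}
where $v>0$ has density proportional to $v^4e^{-Nv^2}$.

\begin{lemma}\label{Lnull}
Suppose $0<|\sigma_i|\le C$, $|\dot\sigma_i|\le C$ and $c\le N^{1/3}\epsilon\le C$. Outside a set of pairs $(x,u)$ on which $|u^TRu|$ has negligible $\mu$-integral,
\begin{equation}\label{good}
|x|\le N^{-3/10},\quad \epsilon+2\kappa x=O(\eta),\quad
u^TRu=-\tfrac12\dot\epsilon-\tfrac23x\dot\kappa+O(\eta).
\end{equation}
\end{lemma}

\begin{proof}
\emph{A Gaussian majorant.} Define
\begin{equation}\label{fJ}
f(z)=e^{Nz^2/2}\prod_i(1+\sigma_iz)e^{-\sigma_iz},\qquad J(x)=\log\max_{v\in\R}|f(x+iv)| .
\end{equation}
The entire function $f$ is bounded on vertical strips, so $J$ is convex by the three-lines theorem. Also $J(0)=0$, because $\av{\sigma^2}\le1$. Hence
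\[
\mathcal E(x)=J(x)-2J(x/2)
\]
is nonnegative, and is nondecreasing in $|x|$ on each half-line.

We use the identities
\begin{gather*}
\det(D_u+z)=\det(D+z)\,u^T(D+z)^{-1}u,\\
\det(D+z)=\det D\;f(z)\,e^{N\av\sigma z-Nz^2/2}.
\end{gather*}
For $v>0$ one has $\partial_v\log|f(x+iv)|\le N(1/v-v)$, and so
\[
\int_0^\infty v^2|f(x/2+iv)|^2dv\le Ce^{2J(x/2)} .
\]
Since $\|(D+z)^{-1}\|\le1/\mathrm{Im}\,z$, the expectation in (\ref{exact}) is at most
\[
N^C(\det D)^2\,e^{N\av\sigma x-Nx^2/4+2J(x/2)} .
\]
Let $\varphi_{x,v}$ be the density of the centred Gaussian vector $U\in\R^N$ with covariance $N^{-1}((D+x)^2+v^2)^{-1}$. Using $|u|=1$, we obtain for every $v$ with $f(x+iv)\neq0$
\begin{equation}\label{major}
\mu(dx,du)\le N^C\,\frac{e^{2J(x/2)}}{|f(x+iv)|}\,\varphi_{x,v}(u)\,dx\,du .
\end{equation}
This density decreases along rays. Thus, for $\phi\ge0$ on the unit sphere,
\begin{equation}\label{shell}
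\int\phi\,\varphi_{x,v}\,du\le CN\,\E\big[\phi(U/|U|);\ 1-N^{-1}\le|U|\le1\big].
\end{equation}
Moreover $|u^TRu|\le C(|(D+x)u|+|x|)$ and $\E|(D+x)U|^2\le1$. Choosing the maximizing $v$ in (\ref{major}), we see that the $x$-marginal of $|u^TRu|\,\mu$ has density at most
\begin{equation}\label{marg}
N^C(1+|x|)\,e^{-\mathcal E(x)} .
\end{equation}

\emph{Expansion near zero.} Let $|x|\le x_1:=N^{-3/10}$ and $\sigma^{(x)}=\sigma/(1+x\sigma)$. Then
\begin{gather*}
\log f(x)=N(\epsilon x^2/2+\kappa x^3/3)+o(1)=O(N^{1/10}),\\
\av{(\sigma^{(x)})^2}=1-\epsilon-2\kappa x+O(x^2),\\
\log|f(x+iv)/f(x)|=\tfrac N2\big[\av{\log(1+v^2(\sigma^{(x)})^2)}-v^2\big].
\end{gather*}
The last expression is concave in $v^2$. As $\av{\sigma^4}\ge\frac12$, it is maximized at $v^2=O(x_1)$. Expanding to second order in $v^2$ gives
\begin{equation}\label{Jexp}
J(x)=\frac{N(\epsilon+2\kappa x)_-^2}{4\av{\sigma^4}}+O(N^{1/10}),\qquad a_-=\max(-a,0).
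\end{equation}
For $|x|\le c_1N^{-1/3}$ with $c_1$ small, the maximum is at $v=0$, and $J(x)=O(1)$.

\emph{The region $|x|>x_1$.} At $x=\pm x_1$ we have $J(x)\ge cN^{1/15}$. Indeed, if $\kappa x\ge-\epsilon$ this follows from $J\ge\log f$, and otherwise from (\ref{Jexp}). Choose $l$ with $2^l\asymp N^{1/30}$ and $2^{-l}x_1\le c_1N^{-1/3}$. Telescoping and monotonicity give
\[
J(x)-2^lJ(2^{-l}x)=\sum_{j<l}2^j\mathcal E(2^{-j}x)\le2^l\mathcal E(x).
\]
Therefore $\mathcal E\ge cN^{1/30}$ at $\pm x_1$, and hence for all $|x|\ge x_1$.

For large $|x|$, note that the maximum in (\ref{fJ}) is attained at $|v|\le1$, and that $|1+\sigma_i(x+i)|^2\ge1/(1+x^2)$. It follows that $\mathcal E(x)=Nx^2/4+O(N\log(2+|x|))$. So the integral of (\ref{marg}) over $|x|>x_1$ is negligible.

\emph{The region $|x|\le x_1$.} We have $(\epsilon+\kappa x)_-\le\frac12(\epsilon+2\kappa x)_-$. If $\epsilon+2\kappa x<-\eta$, then (\ref{Jexp}) gives $\mathcal E(x)\ge cN^{1/5}$, and such $x$ can be discarded.

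For the remaining $x$ we have $\epsilon+\kappa x>0$, and we take $v=0$ in (\ref{major}). The prefactor is then at most $\exp(CN^{1/10})$, and $U_i=N^{-1/2}\sigma_i^{(x)}g_i$ with independent standard normal $g_i$. Both $|U|^2$ and $U^TRU$ are averages of the $g_i^2$ with bounded weights. Their means are
\[
1-\epsilon-2\kappa x+O(x^2)\qquad\text{and}\qquad
\av{\dot\sigma\sigma}-2x\av{\dot\sigma\sigma^2}+O(x^2).
\]
By Bernstein's inequality they lie within $\eta$ of these means, except with probability $O(e^{-cN^{1/5}})$. When they do, and $U$ is in the shell of (\ref{shell}), the vector $u=U/|U|$ satisfies (\ref{good}). Cauchy--Schwarz in (\ref{shell}) completes the proof.
\end{proof}

\subsubsection{Deformation to the isotropic case}

\begin{proof}[Proof of Proposition \ref{P1}]
By symmetry and continuity assume that $\kappa\ge0$ and that no $\sigma_i$ vanishes. Join $\sigma$ to its positive part $\sigma_+$ by a segment, and join $\sigma_+$ to $(1,\dots,1)$ by another. Normalize this path to obtain $s(\theta)$, $0\le\theta\le2$, with $\av{s^2}=1$.

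Since $\av{\sigma_+^3}\ge\frac12\av{|\sigma|^3}\ge c$, the entries of $s$ and $\dot s$ are bounded. No entry of $s$ vanishes in the interior of either segment. The function $\bar\kappa=\av{s^3}$ is nonnegative and nondecreasing on the first segment. On the second it is at least $1$, by Jensen's inequality.

Take a constant $\kappa_0\in(0,1)$ and a positive nonconstant affine function $d(\theta)$, both independent of $N$. Set
\[
\epsilon(\theta)=2N^{-1/3}d(\theta)\max(\bar\kappa(\theta),\kappa_0)^{2/3},\qquad
\sigma(\theta)=\sqrt{1-\epsilon(\theta)}\,s(\theta).
\]
The endpoint $\sigma(2)$ is the isotropic case with parameter $d(2)$. Along the path, $\kappa$ and $\dot\kappa$ differ from $\bar\kappa$ and $\dot{\bar\kappa}$ by $O(N^{-1/3})$.

Where $\bar\kappa>\kappa_0$, (\ref{good}) gives $x=-\epsilon/2\bar\kappa+O(\eta)$. The terms containing $\dot{\bar\kappa}$ then cancel, leaving
\begin{equation}\label{sign}
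u^TRu=-\frac{\epsilon\dot d}{2d}+O(\eta).
\end{equation}
Where $\bar\kappa\le\kappa_0$, (\ref{good}) forces $x<0$. As $\dot{\bar\kappa}\ge0$ there, (\ref{sign}) holds for almost every such $\theta$ with $\ge$ in place of equality. Note that $\eta=o(\epsilon)$.

For $\mathcal I\subset\mathbb Z$, write $\Phi_{\mathcal I}$ and $M_{\mathcal I}$ for the sums over $j\in\mathcal I$. First choose $0<d(2)<d(0)<\delta$, and $\kappa_0$ so small that $\epsilon(0)$ is smaller than the original $\epsilon$. Then $u^TRu>0$ on the set (\ref{good}). Monotonicity under scaling, (\ref{flow}) and Lemma \ref{Lnull} give
\[
\Phi_{\mathcal I}(\sigma)\le\Phi_{\mathcal I}(\sigma(0))\le\Phi_{\mathcal I}(\sigma(2))+o(1)=M_{\mathcal I}(d(2))+o(1).
\]
If $\kappa_*=0$, take $\mathcal I=\mathbb Z$ and let $d(2)\to\infty$. Together with $\Phi_0\ge1$ this proves the claim.

If $\kappa_*>0$, we may also choose $\delta<d(0)<d(2)$ and $\kappa_0<\kappa_*$, which reverses both inequalities. Letting $d(2)\to\delta$ from both sides gives $\Phi_{\mathcal I}(\sigma)\to M_{\mathcal I}(\delta)$. Convergence for singletons and for $\mathbb Z$ implies convergence in $\ell^1$.
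\end{proof}

\subsection{Counting stationary points of the multi-species model}

Assume first that $w$ is finite. Label the species so that $\lim K_{11}>0$. The limit of $K$ is primitive with Perron eigenvalue $1$, so $\Gamma\ge cI$. Choose $\beta=\beta_N\to\frac12\lim S_{11}$ and put
\[
S'=S-\beta e_1e_1^T,\qquad\Gamma'=\Gamma-\beta e_1e_1^T .
\]
By the Perron--Frobenius theorem, the limit of $S'G$ has spectral radius strictly below $1$. We can realize the Hessian as a sum of independent matrices
\begin{equation}\label{split}
H=H'+Y,\qquad H'=A_0+B(t')+W',\qquad Y=\sqrt\beta\,B_1^{1/2}XB_1^{1/2},
\end{equation}
where $H'$ is the ensemble with parameters $S',\Gamma'$. Let $\sigma$ be the vector of eigenvalues of $\sqrt\beta\,B_1^{1/2}(H')^{-1}B_1^{1/2}$. Then
\begin{equation}\label{cond}
\E[F_k(H)\,|\,H']=|\det H'|\;\Phi_{k-\ind H'}(\sigma).
\end{equation}
This follows from congruence and orthogonal invariance if $B_1$ is invertible, and in general by continuity. The matrix $H'$ lies strictly inside the trivial phase, so only global spectral information about it is needed.

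\subsubsection{The subcritical part}

\begin{lemma}\label{Lsub}
Let $A=A_\Delta$, $m=m_\Delta$, $p=(I-S'G)^{-1}e_1$ and $\bar H=A+B(S'm)+W'$. Except with negligible probability, $\|\bar H^{-1}\|\le C$, $\ind\bar H=\ind A$, and
\begin{align*}
N^{-1}\Tr(B_1\bar H^{-1})^2&=e_1^TGp+O(\eta),\\
N^{-1}\Tr(B_1\bar H^{-1})^3&=N^{-1}\Tr(A^{-1}B(p))^3+O(\eta).
\end{align*}
\end{lemma}

\begin{proof}
We quote two results. Let $T$ be a Gaussian symmetric matrix of size $N$, and put $\hat T=T-\E T$. Suppose $\|\E\hat T^2\|\le C$, and that the covariance matrix of its entries has norm at most $C/N$. Its \emph{free model} is obtained by replacing independent Gaussians with free semicircular variables. By \cite[Theorem 2.1]{BBvH}, the spectrum of $T$ lies in any fixed neighbourhood of the spectrum of the free model, except with probability $e^{-cN}$. For $\mathrm{Im}\,z>0$, the matrix Stieltjes transform of the free model is the unique solution with $\mathrm{Im}\,\mathsf M>0$ of $\mathsf M^{-1}=\E T-z-\E\hat T\mathsf M\hat T$ \cite{HRS}.

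\emph{The gap and the index.} For $0\le\theta\le1$ put $H_\theta=A+\theta B(S'm)+\sqrt\theta\,W'$. By (\ref{cov}), these matrices satisfy the hypotheses just stated, and
\[
\mathcal S[T]:=\E W'TW'=\frac1N\sum_{a,b}S'_{ab}\big(B_a\Tr(B_bT)+B_aT^TB_b\big).
\]
The map $\mathcal L[T]=A^{-1}\mathcal S[T]A^{-1}$ preserves positivity. Up to $O(1/N)$ it factors through $\mathbb C^r$, where it acts as $S'G$. Hence $\|\mathcal L^j\|\le C(1-c)^j$.

By the implicit function theorem, the equation
\[
\mathsf M^{-1}=A-z+\theta\,\mathcal S[A^{-1}-\mathsf M]
\]
has a bounded analytic solution on $|z|<c$ with $\mathsf M(0)=A^{-1}$, uniformly in $N$ and $\theta$. It is real symmetric for real $z$, and $\mathsf M'(0)=\sum_j\theta^j\mathcal L^j[A^{-2}]\ge A^{-2}$. Thus $\mathrm{Im}\,\mathsf M>0$ in a smaller upper half-disc.

Stieltjes inversion shows that the free model of $A+\theta\mathcal S[A^{-1}]+\sqrt\theta W'$ has no spectrum in a fixed interval around zero. This matrix differs from $H_\theta$ by $O(1/N)$. Apply the quoted spectral bound on a fine fixed grid of values of $\theta$, and use $\|W'\|\le C$. Except with probability $e^{-cN}$, we get $\|H_\theta^{-1}\|\le C$ for all $\theta$. In particular the index is constant.

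\emph{The traces.} Let $\chi$ be a Lipschitz cutoff of the least singular value of $H_\theta$, vanishing near zero and equal to one on the event just obtained. For small complex $s$ put
\[
\mathcal R=(H_\theta+sB_1)^{-1},\qquad \bar m_a=\E\,\chi N^{-1}\Tr B_a\mathcal R,\qquad z=se_1-\theta S'(\bar m-m).
\]
The variables $\chi N^{-1}\Tr B_a\mathcal R$ are $CN^{-1/2}$-Lipschitz in the underlying standard Gaussians, so their variances are $O(1/N)$. Gaussian integration by parts gives
\[
\E\,\chi\sqrt\theta\, W'\mathcal R=-\theta\,\E\,\chi\,\mathcal S[\mathcal R]\mathcal R+O(e^{-cN}).
\]
Therefore $(A+B(z))\,\E\chi\mathcal R=I+O(N^{-1/2})$ in norm.

Put $m_a(z)=N^{-1}\Tr B_a(A+B(z))^{-1}$. As long as $|z|\le c$, we obtain
\[
\bar m=m(z)+O(N^{-1/2}),\qquad z+\theta S'(m(z)-m)=se_1+O(N^{-1/2}).
\]
The left side of the last equation has derivative $I-\theta S'G$ at zero, with uniformly bounded inverse. So $|z|\le c$ implies $|z|\le C|s|+o(1)\le c/2$. Since $z=se_1$ at $\theta=0$, continuity shows that these estimates hold up to $\theta=1$.

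Expand $m(z)=m-Gz+\mathcal Q(z)+O(|z|^3)$, where $\mathcal Q$ is quadratic and $z\cdot\mathcal Q(z)=N^{-1}\Tr(A^{-1}B(z))^3$. The exact solution at $\theta=1$ is
\[
z(s)=sp-s^2(I-S'G)^{-1}S'\mathcal Q(p)+O(s^3).
\]
Since $e_1^T(I-GS')^{-1}=p^T$, it follows that
\[
m_1(z(s))=m_1-s\,e_1^TGp+s^2\,p\cdot\mathcal Q(p)+O(s^3).
\]
Cauchy's formula now gives the means of the two normalized traces, with the cutoff $\chi$, up to $O(N^{-1/2})$. These traces are also $CN^{-1/2}$-Lipschitz, and Gaussian concentration finishes the proof.
\end{proof}

\subsubsection{Asymptotics in the critical window}

Let $\cG_\Delta$ be the event that $|t'-\Gamma'm_\Delta|\le\eta$ and that the conclusions of Lemma \ref{Lsub} hold. These events are disjoint. On $\cG_\Delta$ we have $\|H'-\bar H\|=O(\eta)$ by (\ref{rel}), so the same conclusions hold for $H'$.

\emph{The parameters of $\sigma$.} Put $\bar\epsilon=1-\beta e_1^TGp$ and $\alpha=y\cdot p$. Since $S'G=K-\beta e_1e_1^TG$,
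\begin{equation}\label{perron}
(I-K)p=\bar\epsilon e_1,\qquad (1-\rho)\alpha=\bar\epsilon y_1 .
\end{equation}
The vector $p$ is bounded, so $\bar\epsilon=O(N^{-1/3})$. The spectral gap of $K$ gives $p=\alpha y+o(1)$. The definition of $\bar\epsilon$ and (\ref{rel}) then give $\alpha\beta y_1\to1$. With $q=\lim\beta y_1^2>0$, we conclude that uniformly on $\cG_\Delta$
\begin{equation}\label{param}
\max_i|\sigma_i|\le C,\qquad \tfrac12N^{1/3}(1-\av{\sigma^2})\to\frac wq,\qquad \av{\sigma^3}\to\frac{\kappa_\Delta}{q^{3/2}} .
\end{equation}
The auxiliary constant $q$ cancels from the parameter of Proposition \ref{P1}, which is therefore $\delta_\Delta$.

\emph{The weight of each family.} Let $\pi_\Delta=Z^{-1}\E[|\det H'|;\cG_\Delta]$. We claim that
\begin{equation}\label{mass}
\pi_\Delta\to1,\qquad Z^{-1}\E\big[|\det H'|;\ (\textstyle\bigcup_\Delta\cG_\Delta)^c\big]\to0 .
\end{equation}
The second statement follows from Lemma \ref{Lloc} applied to $H'$. It remains true with an extra factor $\exp(h\cdot\Gamma'^{-1}t')$, where $h\in\{0,1\}^r$.

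Tilting by this factor shifts $t'$ by $h/N$ and multiplies the total mass by $1+o(1)$. By Lemma \ref{Lcomp}, $\E\det(H'+B(h)/N)$ has the same value as for $S'=0$, $\Gamma'=I$. Undoing the shift in that ensemble, we find
\begin{align*}
Z^{-1}\E\big[\det H'\,e^{h\cdot\Gamma'^{-1}t'}\big]
&=(1+o(1))\,Z^{-1}\prod_a\E\big[(g/\sqrt N)^{n_a}e^{h_ag/\sqrt N}\big]\\
&=\sum_\Delta(-1)^{k_\Delta}e^{h\cdot m_\Delta}+o(1).
\end{align*}
The left side also equals $\sum_\Delta(-1)^{k_\Delta}\pi_\Delta(e^{h\cdot m_\Delta}+o(1))+o(1)$. The matrix $(e^{h\cdot m_\Delta})_{h,\Delta}$ converges to a tensor product of invertible $2\times2$ matrices. This proves (\ref{mass}).

\begin{proof}[Proof of Theorem \ref{T1}(i)]
Let $0<w<\infty$, so that Lemma \ref{Lloc} applies to $H$ as well. Given $t$, the vector $t'$ is Gaussian with mean $\Gamma'\Gamma^{-1}t$ and covariance $O(1/N)$, and $W'$ is independent of both. If $\dist(t)\le N^{-9/20}$, the complement of $\bigcup\cG_\Delta$ therefore has negligible conditional probability. By Lemma \ref{Lloc}, this complement contributes negligibly to $Z^{-1}\E|\det H|$. On each $\cG_\Delta$ we combine (\ref{cond}), (\ref{param}), (\ref{mass}) and Proposition \ref{P1}. The proposition holds for arbitrary sequences, hence uniformly on $\cG_\Delta$. This proves the claim for $0<w<\infty$.

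For other $w$, replace $K$ in (\ref{sph}) by $\theta K$, where $\theta\rho=1-2w'N^{-1/3}$. By Lemma \ref{Lcomp}, every $\E\cN_k$ is nondecreasing in $\theta$. If $w\le0$, let $w'\downarrow0$ to get $\E\cN_s\to\infty$. If $w=\infty$, let $w'\to\infty$ to get $\limsup\E\cN_s\le2^r$. Comparison with $\theta=0$ gives $\E\cN_k\ge\#\{\Delta:k_\Delta=k\}$, which completes this case.
\end{proof}

\section{The mean number of minima on a product of spheres}

For $w\le0$, Lemma \ref{Lloc} is no longer available for $H$. We use instead that $F_0$ is log-concave on symmetric matrices, together with Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{P}.

\begin{proposition}\label{P2}
Suppose $0\le\sigma_i\le C$, $\frac12N^{1/3}\epsilon\to w_*\in\R$ and $\kappa\to\kappa_*$. Then $\kappa_*\ge1$ and $\Phi_0(\sigma)\to M_0(\delta)$, where $\delta=w_*\kappa_*^{-2/3}$.
\end{proposition}

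\begin{proof}
Jensen's inequality gives $\kappa_*\ge1$. By continuity we may assume $\sigma_i>0$. Let $\nu_N$ be the distribution of $\vartheta=N^{2/3}(t_0-\av\sigma)$ under the weight $F_0(D+X)/\det D$. It has a log-concave density and total mass $\Phi_0(\sigma)$. For $s=aN^{-1/3}$, a shift of $t_0$ gives
\[
\int e^{a\vartheta}d\nu_N=f(s)\,\Phi_0\Big(\frac\sigma{1+s\sigma}\Big),
\]
with $f$ as in (\ref{fJ}). The new vector has parameters $w_*+a\kappa_*$ and $\kappa_*$. For $a>-w_*/\kappa_*$, Proposition \ref{P1} shows that the right side tends to
\[
e^{w_*a^2+\kappa_*a^3/3}M_0(\delta+a\kappa_*^{1/3})
=2e^{-\delta^3/3}\,\E\big[e^{\delta\zeta_0}\,e^{a(\kappa_*^{1/3}\zeta_0-w_*^2/\kappa_*)}\big].
\]
We must extend this convergence to $a=0$.

Fix $a_0>\max(0,-w_*/\kappa_*)$. By the continuity theorem for Laplace transforms, the measures $e^{a_0\vartheta}\nu_N$ converge weakly. The limit is an exponentially tilted affine image of the Tracy--Widom law. Its distribution function $T$ is positive and continuous, and decays faster than any exponential at $-\infty$. Choose $x_2<x_1$ with
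\[
\log T(x_1)-\log T(x_2)>(a_0+1)(x_1-x_2).
\]
The distribution functions $T_N$ eventually satisfy the same inequality, and they are log-concave. Hence $T_N(x)\le Ce^{(a_0+1)x}$ for $x\le x_2$. Thus $e^{-a_0\vartheta}$ is uniformly integrable, which gives the convergence at $a=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}(ii)]
Let $w$ be finite. Statements (\ref{param}) and (\ref{mass}) were proved for either sign of $w$. Write $(t',W')$ as a linear function of a standard Gaussian vector. On the space of this vector define
\[
\Pi_\theta(\cG)=Z^{-1}\E[F_0(H'+\theta Y);\cG],\qquad \theta_0:=1-LN^{-1/3}\le\theta\le1,
\]
where $L$ is a large constant. Let $P_\theta$ be $\Pi_\theta$ normalized to a probability measure. The total mass of $\Pi_1$ is $\E\cN_0$.

Let $\cG^*$ be the $N^{1/10}$-neighbourhood of $\cG_+$. Moving this far changes $t'$ and $H'$ by $O(\eta)$ in norm. So on $\cG^*$ we still have $H'>0$ and (\ref{param}), and $\cG^*$ meets no other $\cG_\Delta$. By (\ref{cond}), (\ref{mass}) and Proposition \ref{P2}, uniformly in $\theta$,
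\begin{equation}\label{two}
\Pi_\theta(\cG_+)=M_0(\delta_\theta)+o(1),\qquad \Pi_\theta(\cG^*)=M_0(\delta_\theta)+o(1),
\end{equation}
where $\delta_\theta=(w+qN^{1/3}(1-\theta))\kappa_+^{-2/3}$ is bounded.

The measure $P_\theta$ has a log-concave density with respect to the standard Gaussian measure. Any such measure satisfies $P(\cG)\,P(\dist(\cdot,\cG)\ge x)\le e^{-x^2/4}$, by the Pr\'ekopa--Leindler inequality \cite[Sec.~2.2]{L}. Hence $P_\theta(\cG_+)\ge\frac12$ implies $P_\theta(\cG^*)=1-o(1)$. In view of (\ref{two}),
\begin{equation}\label{boot}
P_\theta(\cG_+)\ge\tfrac12\quad\Longrightarrow\quad P_\theta(\cG_+)=1-o(1),
\end{equation}
uniformly in $\theta$.

The matrix $H'+\theta_0Y$ is an ensemble of the same kind, split as in (\ref{split}) with $\theta_0^2\beta$ in place of $\beta$. By (\ref{perron}), its window parameter is $w+qL$, which is positive for large $L$. The proof of part (i) then gives $P_{\theta_0}(\cG_+)\to1$. For fixed $N$, the function $P_\theta(\cG_+)$ is continuous in $\theta$. So (\ref{boot}) forces $P_1(\cG_+)\to1$, and (\ref{two}) yields $\E\cN_0\to M_0(\delta_+)$.

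The case $w=\infty$ is contained in part (i). For $w=-\infty$, compare with the ensembles $\theta K$ as before and let $w'\to-\infty$.
\end{proof}

\section{The transition in stationary Gaussian landscapes with anisotropic confinement}

Consider the energy $\frac12x^T\Lambda x+V(x)$ on $\R^N$, where $\Lambda$ is positive definite and $V$ is centred Gaussian with
\[
\E V(x)V(x')=N\sum_{a=1}^r f_a\Big(\frac{(x-x')^TQ_a(x-x')}{2N}\Big).
\]
Each $f_a$ is nonconstant, and is the Laplace transform of a positive measure on $[0,\infty)$ with all moments finite. The matrices $Q_a$ are positive semidefinite, with positive definite sum. No commutation relations are assumed. Define
\[
B_a=\sqrt{f_a''(0)}\,\Lambda^{-1/2}Q_a\Lambda^{-1/2},\qquad K_{ab}=N^{-1}\Tr B_aB_b,
\]
and let $\rho,y$ be the Perron data of $K$ as before.

\begin{theorem}\label{T2}
Assume {\rm(A)}, that $\|B_a\|\le C$, and that $N^{-1}\Tr B(y)^3\to\kappa_+$. Put $\delta=w\kappa_+^{-2/3}$. Then $\E\cN_0\to M_0(\delta)$ for every $w\in[-\infty,\infty]$. If $w>0$, then
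\[
\sum_k|\E\cN_k-M_k(\delta)|\to0,\qquad \E\cN_s\to M(\delta).
\]
If $w\le0$, then $\E\cN_s\to\infty$.
\end{theorem}

\begin{proof}
Jensen's inequality gives $\kappa_+\ge\lim\rho^{3/2}>0$. By stationarity, $\nabla V(x)$ is independent of $\nabla^2V(x)$, and $\int p_{\nabla V}(-\Lambda x)\,dx=1/\det\Lambda$. Multiplying the Hessian on both sides by $\Lambda^{-1/2}$ gives (\ref{ens}) with
\[
A_0=I,\qquad S=\Gamma=I,\qquad Z=1 .
\]
There is now a single family, with $A_+=I$, $m_a=N^{-1}\Tr B_a$ and $G=K$. The relations (\ref{rel}) hold. The matrix $H'$ in (\ref{split}) is the same model with $B_1$ multiplied by $\sqrt{1-\beta}$.

Beyond (\ref{rel}) and $\Gamma\ge cI$, Secs.~2.3 and 3 used the form (\ref{sph}) in three places, which we now check.

The first is (\ref{L2}). It suffices to treat the weights $e^{2Nh\cdot(t-m)}$ with $h=\pm N^{-1/2}e_a$. Up to a factor at most $N^C$, the function $\gamma(t)^2e^{2Nh\cdot t}$ is the Gaussian density with mean $h$ and covariance $I/2N$. Apply Lemma \ref{Ldual}(ii) with $A=I+B(h)$, for which $G=K+O(N^{-1/2})$. The integral is at most
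\[
N^Ce^{-2Nh\cdot m}\det(I+B(h))^2\le N^C .
\]

The second is the limit $\pi_+\to1$ in (\ref{mass}). It now follows from $\E\det H'=1$, given by Lemma \ref{Lcomp}, because $\det H'>0$ on $\cG_+$ and the complement has negligible weight.

The third is the monotone family $\theta K$. It is obtained by multiplying $V$ by $\sqrt\theta$.
\end{proof}

For $r=1$ and $Q_1=I$ this is the anisotropic well of \cite{BBM}, with
\[
\rho=f_1''(0)\,N^{-1}\Tr\Lambda^{-2},\qquad \kappa_+=\lim f_1''(0)^{3/2}N^{-1}\Tr\Lambda^{-3}.
\]

The elastic manifold has a vector $x_a\in\R^n$ at each of the $r$ sites of a fixed periodic lattice, so that $N=rn$. The sites carry independent potentials with covariance $nf(|x_a-x_a'|^2/2n)$ for a fixed $f$. The quadratic part is $\Lambda=(\mu+\mathsf L)\otimes I_n$, where $\mu$ is the mass and $\mathsf L$ is a fixed positive multiple of the nonnegative lattice Laplacian.

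With $\mathsf g=(\mu+\mathsf L)^{-1}$ we get $K_{ab}=f''(0)\mathsf g_{ab}^2>0$. The vector $y$ is constant, and $\rho=f''(0)r^{-1}\Tr\mathsf g^2$. The equation $\rho=1$ defines the Larkin mass $\mu_c$. If $\mu$ has a positive finite limit, Theorem \ref{T2} applies with
\[
\delta=\lim\,(\mu-\mu_c)\big(n\Tr(\mu_c+\mathsf L)^{-3}\big)^{1/3},
\]
whenever this limit exists. In particular, the mean number of minima at the Larkin mass tends to two.

\section{Discussion and Conclusions}

In the landscapes considered here, the position of the transition is fixed by a Perron eigenvalue, and its width by a cubic moment of the Perron vector. No other feature of the model enters the limiting curves. As a check, the exponent $-\delta^3/3$ in (\ref{M}) corresponds to $N(\rho-1)^3/(24\kappa_+^2)$. For the elastic manifold this agrees, including the constant, with the cubic vanishing of the complexity of minima in \cite[Theorem 2.4]{BBM}.

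Several questions are not settled here. For $w\le0$ we have not found the limits for saddles of fixed index, nor the rate at which $\E\cN_s$ diverges. On a product of spheres, a family with $\kappa_\Delta=0$ is still trivial for every $w>0$, so its own transition is not resolved by our results. Finally, the estimates require a fixed number of species or lattice sites.

\subsection*{Appendix: On the second moment of the determinant}

Let $W$ have covariance (\ref{cov}); its size need not equal $N$. Let $\tau,v^1,\dots,v^5$ be centred Gaussian vectors, independent of each other and of $W$, each with second moment matrix $\E\tau\tau^T=S/2N$. They are complex if $S$ is indefinite.

\begin{lemma}\label{Ldual}
\begin{itemize}
\item[(i)] If $A$ and all $B_a$ are diagonal in a common orthonormal basis, then
\[
\E\det(A+B(\tau)+W)^2=\E\det\Big(A^2+\sum_{\nu=1}^5B(v^\nu)^2\Big).
\]
\item[(ii)] If $S=I$, $A>0$, and $G_{ab}=N^{-1}\Tr B_aA^{-1}B_bA^{-1}$ satisfies $\|G\|<1$, then
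\[
\E\det(A+B(\tau)+W)^2\le(\det A)^2\det(I-G)^{-5/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
Take four vectors $\psi_1,\dots,\psi_4$ of anticommuting variables. For a symmetric $T$ put $\Theta(T)=\psi_1^TT\psi_2+\psi_3^TT\psi_4$. The Berezin integral of $e^{\Theta(T)}$ is $(\det T)^2$.

Let $\omega_{\alpha\beta}$ be the vector $(\psi_\alpha^TB_a\psi_\beta)_a$, which is antisymmetric in $\alpha,\beta$. Write $[\omega,\omega']=N^{-1}\omega^TS\omega'$. From (\ref{cov}),
\[
\E\,\Theta(W)^2=-[\omega_{12},\omega_{12}]-[\omega_{34},\omega_{34}]-2[\omega_{13},\omega_{24}]+2[\omega_{14},\omega_{23}].
\]
The term $B(\tau)$ adds $\frac12[\omega_{12}+\omega_{34},\omega_{12}+\omega_{34}]$. The sum equals $-\frac12\sum_{\nu=1}^5[\Omega_\nu,\Omega_\nu]$, where $\Omega_1,\dots,\Omega_5$ are
\[
\omega_{12}-\omega_{34},\quad\omega_{13}+\omega_{24},\quad\omega_{14}-\omega_{23},\quad i(\omega_{13}-\omega_{24}),\quad i(\omega_{14}+\omega_{23}).
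\]
Consequently $\E e^{\Theta(B(\tau)+W)}=\E e^{i\sum_\nu v^\nu\cdot\Omega_\nu}$.

Let $E_0,E_1,\dots,E_5$ be the antisymmetric $4\times4$ coefficient matrices of $\omega_{12}+\omega_{34},\Omega_1,\dots,\Omega_5$. Berezin integration gives
\[
\E\det(A+B(\tau)+W)^2=\E\Pf\Big(A\otimes E_0+i\sum_\nu B(v^\nu)\otimes E_\nu\Big).
\]
For scalars, $\Pf(aE_0+i\sum_\nu v_\nu E_\nu)=a^2+\sum_\nu v_\nu^2$. This proves (i).

Direct multiplication shows that the five matrices $\gamma_\nu=E_0^{-1}E_\nu$ are Hermitian, anticommute, and square to the identity. Under the hypotheses of (ii), the matrix
\[
T=\sum_\nu A^{-1/2}B(v^\nu)A^{-1/2}\otimes\gamma_\nu
\]
is Hermitian. The modulus of the Pfaffian is therefore
\[
(\det A)^2\det(I+T^2)^{1/4}\le(\det A)^2e^{\Tr T^2/4}
=(\det A)^2\exp\Big(N\sum_\nu (v^\nu)^TGv^\nu\Big).
\]
Taking the Gaussian expectation proves (ii).
\end{proof}

\end{document}
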